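\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\dis}{dis}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}

\title{Locally Latent-Free mDAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

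\begin{document}
\maketitle

\begin{abstract}
We characterize the directed acyclic graphs (DAGs) with hidden variables whose
marginal model agrees with a fully observed DAG model near independence, on a
neighbourhood whose size does not depend on the state-spaces or the margins.
Distance is measured by the supremum norm of the density ratio. These are exactly
the graphs that have the adjacencies and m-separations of a DAG. For them, the
agreement holds around every latent variable model whose conditional densities are
bounded away from zero and infinity, for discrete and continuous variables alike.
Every other graph has discrete inequality constraints that are violated under
arbitrarily weak dependence, either with binary variables or at a threshold that
decays polynomially in the number of states.
\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) with unrestricted hidden variables can be summarized
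by an mDAG $\G$ \citep{evans16}. The distributions that it allows for the observed
variables form the \emph{marginal model} $\M(\G)$. In the discrete case the equality
constraints of this model are those of the nested Markov model $\N(\G)$
\citep{evans18}. There are usually inequality constraints too, of which the
best known are the instrumental inequality \citep{pearl95}, Bell's inequalities, and
those of the bidirected triangle \citep{fritz12}.

\citet{evans23} showed that a discrete marginal model is the model of a DAG on the
observed variables precisely when it has no inequality constraints. That paper gives
two reasons for wanting to recognize this situation: equivalent models cannot be
told apart in a causal search, and efficient estimation is much simpler in a DAG
model. Its theorem does not say which graphs qualify, and does not cover continuous
variables. \citet{henson14} give a sufficient graphical condition, while
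\citet{khanna24} and \citet{ansanelli25} apply necessary conditions to small graphs.

For statistical purposes, an inequality that is far from the true distribution has
no effect. We therefore ask where the inequalities lie, and when $\M(\G)$ is
\emph{locally} a DAG model. We want a neighbourhood that does not shrink when the
state-spaces grow or when some states become rare. For a distribution $P$ with
univariate margins $P_v$, define
\[
  \psi(P)=\Big\|\frac{dP}{d\bigotimes_{v}P_v}-1\Big\|_\infty ,
\]
with $\psi(P)=\infty$ if the density does not exist. For two variables this is the
usual $\psi$-dependence coefficient \citep{bradley05}. Our main result is a complete
graphical answer near independence.

\begin{thm}\label{thm:main}
For an mDAG $\G$ the following are equivalent.
\begin{enumerate}[(a)]
\item $\G$ has the same adjacencies and the same m-separations as some DAG.
\item There is a $\delta>0$ such that, on all finite state-spaces, every
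$P\in\N(\G)$ with $\psi(P)<\delta$ belongs to $\M(\G)$.
\item There are a DAG $\Hh$ and a $\delta>0$ such that, on all finite state-spaces,
$\M(\G)$ and $\M(\Hh)$ have the same members with $\psi(P)<\delta$.
\item Statement (c) holds for all standard Borel state-spaces.
\end{enumerate}
Condition (a) can be checked in polynomial time.
\end{thm}

When (a) holds, the agreement is not confined to weak dependence. Throughout, $n$ is
the number of observed variables.

\begin{thm}\label{thm:open}
Let $\G$ have the adjacencies and m-separations of a DAG $\Hh$, and let $C\ge1$.
There is a $\delta>0$, depending only on $n$ and $C$, for which the following holds
on all standard Borel state-spaces. Suppose that $p$ is the observed density of a
latent variable model for $\G$ in which each $X_v$, given its observed and latent
parents, has a density between $1/C$ and $C$ with respect to a probability measure
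$\mu_v$. Then every density $q$ that is Markov with respect to $\Hh$ and satisfies
$\|q-p\|_\infty\le\delta$ belongs to $\M(\G)$.
\end{thm}

Since $\M(\G)\subseteq\M(\Hh)$, the two models are the same set near $p$. This is
stronger than equality of their tangent spaces. It applies to graphs such as the
triangle, which are not distributionally equivalent to any DAG.

The remaining graphs fail in one of two ways. For $k\ge2$ let $\tau_\G(k)$ be the
infimum of $\psi(P)$ over all $P\in\N(\G)\sm\M(\G)$ in which every variable has at
most $k$ states. This is the weakest dependence at which an inequality can be
violated. The term `hereditary' below is a graphical condition, given in
Definition~\ref{dfn:hered}.

\begin{thm}\label{thm:tri}
Every mDAG satisfies exactly one of the following, where $c,c'>0$ depend only on $n$.
\begin{enumerate}[(i)]
\item Condition (a) holds, and $\tau_\G(k)\ge c$ for all $k$.
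\item Condition (a) fails and $\G$ is hereditary. Then $\tau_\G(k)\ge c\,k^{-n^2}$
for all $k$, and $\tau_\G(k)\le c'k^{-1/7}$ for all large $k$.
\item $\G$ is not hereditary, and $\tau_\G(k)=0$ for all $k\ge2$.
\end{enumerate}
\end{thm}

The triangle, the Bell graph and the instrumental graph are of types (i), (ii) and
(iii) respectively.

The closest earlier result is that of \citet{evans18}, who showed that $\M(\G)$ and
$\N(\G)$ have the same dimension on each fixed finite state-space. This holds for
every graph, so it does not separate the three types. Our argument for the
necessity of (a) follows \citet{evans23} in looking for Bell-like and
instrument-like subgraphs. The violating distributions in that paper are strongly
dependent, so new ones are needed here; the theorem of that paper, for unrestricted
finite state-spaces, follows from ours (Remark~\ref{rmk:evans}).
\citet{bhattacharya22} give a sufficient condition for the equality constraints to
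be those of a DAG, and \citet{phung26} and \citet{nabi26} study tangent spaces of
models defined by equalities. Our results concern the marginal model itself.

Section~\ref{sec:basic} introduces the models and the graphical conditions.
Section~\ref{sec:elim} gives the construction behind Theorem~\ref{thm:open}, and
Section~\ref{sec:pert} studies perturbations of independence. In
Section~\ref{sec:main} we find inequalities close to independence and prove the main
results. Section~\ref{sec:cont} discusses continuous variables and the limits of the
results.

\section{Basic concepts for mDAGs}\label{sec:basic}

An \emph{mDAG} $\G$ consists of a DAG and a simplicial complex on the same vertex set
$V$. Distinct vertices in a common facet are \emph{siblings}, written $u\lr v$. Two
vertices are \emph{adjacent} if they are siblings or one is a parent of the other;
both may hold at once. We write $\G_A$ for the subgraph induced on $A$, and $\pa(S)$
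for the set of all parents of members of $S$. A \emph{sink} of $S$ is a member of $S$
with no child in $S$.

A non-empty set $S$ is \emph{connected} if any two of its members are joined by a
path of bidirected edges within $S$. Maximal connected sets are \emph{districts},
and $\dis(v)$ is the district of $v$. The \emph{m-separations} of $\G$ are the
d-separations among $V$ in the DAG that has one additional latent parent for each
facet. Words such as `last' refer to a fixed topological ordering.

\subsection{Marginal and nested models}

\begin{dfn}
A \emph{realization} of $\G$ consists of independent latent variables, one for each
facet, and a \emph{mechanism} $m_v$ for each $v\in V$. This is a conditional
distribution for $X_v$ given $X_{\pa(v)}$ and the latents of the facets containing
$v$. The \emph{marginal model} $\M(\G)$ is the set of resulting distributions of
$X_V$.
\end{dfn}

The latent state-spaces are unrestricted. We may therefore give two siblings
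additional shared randomness, and may take mechanisms to be deterministic when that
is convenient. On finite state-spaces the latents can be given a bounded number of
states, so $\M(\G)$ is closed \citep{rosset18,fraser20}.

Densities are taken with respect to a product probability measure
$\mu=\bigotimes_v\mu_v$, and $\|\cdot\|$ is the supremum norm. In the finite case we
assume that each variable has at least two states and that $\mu$ has full support.

Given a realization, let $Q_R(x)$ be the density of $X_R$ when the other observed
variables are held fixed at their values in $x$. If the mechanisms have densities
$k_v$, then $Q_R=\E\prod_{v\in R}k_v$, with the expectation over the latents. Thus
$Q_V$ is the observed density, $Q_\emptyset=1$, and:
\begin{enumerate}[(Q1)]
\item $Q_R$ depends only on $x_{R\cup\pa(R)}$;
\item $Q_R$ is the product of $Q_S$ over the districts $S$ of $\G_R$;
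\item $\int Q_R\,d\mu_w=Q_{R\sm\{w\}}$ for every sink $w$ of $R$.
\end{enumerate}

\begin{dfn}
A set is \emph{reachable} if it can be obtained from $V$ by repeatedly deleting a
sink or passing to a district of the induced subgraph. On finite state-spaces, the
\emph{nested model} $\N(\G)$ consists of the strictly positive densities $p$ for which
there are positive functions $Q_R$, indexed by reachable sets, that satisfy
(Q1)--(Q3) with $Q_V=p$ and $Q_\emptyset=1$.
\end{dfn}

This is the recursive factorization of \citet{evans19}. Every positive member of
$\M(\G)$ is in $\N(\G)$. In (Q2), the factor $Q_S$ is the product over $v\in S$ of the
conditional densities under $Q_R$ of $x_v$ given its predecessors
\citep[Proposition 3.6]{evans19}. Hence each reachable $Q_R$ is obtained from $p$ by
integrations, products and ratios, whose number is bounded in terms of $n$.

\subsection{Three classes of graph}

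Let
\[
  K(v)=\{v\}\cup\pa(v)\cup\sib(v).
\]
By acyclicity, if $u\ne v$, $u\in K(v)$ and $v\in K(u)$, then $u\lr v$. A
\emph{centre} of a set $A$ is a vertex $v\in A$ with $A\subseteq K(v)$.

\begin{dfn}
A vertex $v$ is \emph{removable} if it has no children and
$K(v)=\dis(v)\cup\pa(\dis(v))$. An mDAG is \emph{eliminable} if its vertices can be
ordered so that each is removable in the subgraph induced by itself and its
predecessors. The \emph{elimination DAG} has the same adjacencies as $\G$, directed
according to this ordering.
\end{dfn}

An ordering of this kind is topological, and it restricts to one for every induced
subgraph. We can therefore test eliminability in polynomial time by deleting
removable vertices greedily. We will see that it is equivalent to condition (a).

A childless vertex is m-separated from the remaining vertices by the rest of its
district and the parents of that district \citep{richardson03}. So if $\Hh$ is an
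elimination DAG, then $\M(\G)\subseteq\M(\Hh)$. Applying (Q1)--(Q3) to initial
segments of the ordering shows that $\N(\G)\subseteq\M(\Hh)$ as well.

\begin{dfn}\label{dfn:hered}
A connected set $S$ \emph{carries} $A$ if $A$ contains every sink of $S$ and
$A\subseteq S\cup\pa(S)$. Let $\Ss(\G)$ be the collection of sets carried by some
connected set. We call $\G$ \emph{hereditary} if every $A\in\Ss(\G)$ is carried by a
subset of $A$.
\end{dfn}

The sets in $\Ss(\G)$ index the interactions that the model allows near independence;
compare \citet{evans18} and the parametrizing sets of \citet{hu20}. Induced subgraphs
of a hereditary graph are hereditary. If $v$ is a centre of $A$, then $A$ is carried
by its subset $A\sm\pa(v)$. Conversely, a set of at most three vertices that is
carried by one of its subsets has a centre. So in a hereditary graph
\begin{equation}\label{eqn:small}
  \text{every pair in $\Ss(\G)$ is adjacent, and every triple in $\Ss(\G)$ has a centre.}
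\end{equation}

\begin{dfn}
Distinct vertices $a,b,c,d$ form a \emph{blind quadruple} if $b\lr c$, $a\in K(b)$,
$d\in K(c)$, and $\{a,b,c,d\}$ has no centre.
\end{dfn}

A blind quadruple belongs to $\Ss(\G)$: it is carried by $\{b,c\}$ together with
those of $a,d$ that are not in $\pa(\{b,c\})$. It plays the part that a locally
unshielded collider path plays in \citet{evans23}, but is defined in the mDAG itself.
The following result is proved in Appendix~\ref{sec:graph}.

\begin{prop}\label{prop:obstruct}
A hereditary mDAG with no blind quadruple is eliminable.
\end{prop}

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,thick,
  vx/.style={circle,draw,minimum size=6mm,inner sep=0pt}]
\begin{scope}
\node[vx] (a) at (0,0) {$1$}; \node[vx] (b) at (1.6,0) {$2$};
\node[vx] (c) at (0.8,1.4) {$3$};
\draw[<->] (a)--(b); \draw[<->] (b)--(c); \draw[<->] (a)--(c);
\node at (0.8,-0.8) {(i)};
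\end{scope}
\begin{scope}[xshift=3.4cm]
\node[vx] (a) at (0,1.4) {$1$}; \node[vx] (b) at (0,0) {$2$};
\node[vx] (c) at (1.5,0) {$3$}; \node[vx] (d) at (1.5,1.4) {$4$};
\draw[<->] (a)--(b); \draw[<->] (b)--(c); \draw[<->] (c)--(d); \draw[<->] (d)--(a);
\node at (0.75,-0.8) {(ii)};
\end{scope}
\begin{scope}[xshift=6.7cm]
\node[vx] (a) at (0,1.4) {$1$}; \node[vx] (b) at (0,0) {$2$};
\node[vx] (c) at (1.5,0) {$3$}; \node[vx] (d) at (1.5,1.4) {$4$};
\draw[->] (a)--(b); \draw[<->] (b)--(c); \draw[<->] (c)--(d); \draw[->] (a)--(d);
\node at (0.75,-0.8) {(iii)};
\end{scope}
\begin{scope}[xshift=10cm]
\node[vx] (a) at (0,1.4) {$1$}; \node[vx] (b) at (0,0) {$2$};
\node[vx] (c) at (1.7,0) {$3$};
\draw[->] (a)--(b); \draw[->] (b)--(c); \draw[<->] (b) to[bend left=45] (c);
\node at (0.85,-0.8) {(iv)};
\end{scope}
\end{tikzpicture}
\caption{(i) The triangle, with three facets. (ii) The cycle $\Cy$. (iii) The graph
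$\F$. (iv) The instrumental graph.}
\label{fig:exm}
\end{figure}

\begin{exm}
Any mDAG in which all pairs are adjacent is eliminable; this includes the triangle in
Figure~\ref{fig:exm}(i). The graphs $\Cy$ and $\F$ in (ii) and (iii) are hereditary
and contain a blind quadruple. The same is true of the Bell graph
$a\to b\lr c\gets d$, and of the Verma graph obtained from it by adding $b\to d$.
The instrumental graph in (iv) is not hereditary, because the only set that carries
$\{1,3\}$ is $\{2,3\}$.
\end{exm}

\section{Eliminable mDAGs}\label{sec:elim}

A latent variable can tell $w$ the value of a sibling $u$, provided that $u$ reads
its value from that latent. This observation underlies the equivalences of
\citet{henson14} and \citet{evans16}. It is not enough here, because $u$ may have to
serve several siblings and follow a prescribed mechanism of its own.

Instead we let $u$ read its value from the latent with a small probability, and let
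$w$ correct for the other cases with signed weights. Weights of this kind are used to
cancel noise in quantum circuits \citep{temme17}. Here they only need to be small
enough for the mechanism of $w$ to stay non-negative.

\begin{lem}\label{lem:surgery}
Take a realization of $\G$ with bounded densities $Q_R$, $R\subseteq V$, satisfying
(Q1)--(Q3). Let $B$ be a set of siblings of $w$ that precede $w$ and are not its
parents. Suppose that $m_v\ge c_v\mu_v$ for $v\in B\cup\{w\}$, where $c_v\ge2\eta>0$.
Let $g(x_w,x_{\pa(w)},x_B)$ be measurable, with $\int g\,d\mu_w=0$ and
$\|g\|\le2\eta(\eta/4)^{|B|}$.

Then there is a realization of $\G$ with densities
\begin{equation}\label{eqn:update}
  Q'_R=\begin{cases}
    Q_R+g_R\,Q_{R\sm(B\cup\{w\})} & \text{if } w\in R,\\
    Q_R & \text{otherwise,}
  \end{cases}
  \qquad\text{where } g_R=\int g\,d\mu_{B\sm R}.
\end{equation}
These again satisfy (Q1)--(Q3). The new mechanisms satisfy $m'_v\ge(c_v-2\eta)\mu_v$
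for $v\in B\cup\{w\}$, and the others are unchanged.
\end{lem}

\begin{proof}
For each $u\in B$, let $u$ and $w$ share new independent variables $Y_u\sim\mu_u$ and
$s_u$, where $s_u$ is uniform on $\{\pm1\}$. Writing $\delta_y$ for a point mass, put
\[
  m'_u=m_u+\eta(\delta_{Y_u}-\mu_u)+\eta s_u(\mu_u-m_u).
\]
This has total mass one, and is at least $(c_u-2\eta)\mu_u$ for either value of
$s_u$. Its average over $(Y_u,s_u)$ is $m_u$.

For a bounded function $\phi(y)$ with mean $\bar\phi=\int\phi\,d\mu_u$, define
\[
  T_u\phi=\eta^{-1}\{\phi(Y_u)-\bar\phi\}+(1+s_u/\eta)\,\bar\phi .
\]
Then $\E\,T_u\phi=\bar\phi$ and $|T_u\phi|\le(4/\eta)\|\phi\|$. If $\phi(x,y)$ is
bounded and $T_u$ acts on its second argument, we claim that
\begin{equation}\label{eqn:key}
  \E_{Y_u,s_u}\int T_u\phi(x,\cdot)\,m'_u(dx)=\int\phi(x,x)\,\mu_u(dx).
\end{equation}
The first term of $T_u\phi$ has mean zero in $Y_u$ for each $x$, so only the point
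mass in $m'_u$ contributes to it. The contribution is
$\int\{\phi(y,y)-\bar\phi(y)\}\,\mu_u(dy)$. For the second term we have
$\E\{(1+s_u/\eta)m'_u\}=m_u+(\mu_u-m_u)=\mu_u$, which contributes
$\int\bar\phi\,d\mu_u$. This proves (\ref{eqn:key}).

Apply $T_u$ to the argument $x_u$ of $g$ for every $u\in B$, and call the result
$Tg$. It is a function of $x_w$, $x_{\pa(w)}$ and the new latents. It integrates to
zero over $x_w$ and is at most $2\eta$ in absolute value. Hence
$m'_w=m_w+(Tg)\mu_w$ is a mechanism with the stated lower bound.

Now compute the distribution of $X_R$ with the other observed variables held fixed.
The pair $(Y_u,s_u)$ appears only in $m'_u$ and in $Tg$. The part not involving $Tg$
therefore averages to $Q_R$. If $w\in R$ there is a second part, in which the
mechanism of $w$ is $(Tg)\mu_w$. We average it over each pair $(Y_u,s_u)$ in turn.
For $u\notin R$ this integrates $g$ over $x_u$. For $u\in R$ we use (\ref{eqn:key}),
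with $\phi$ equal to the integral of a bounded test function over the variables
after $u$. This replaces $m'_u$ by $\mu_u$ and restores the argument $x_u$ of $g$.
Averaging over the old latents then gives (\ref{eqn:update}).

Property (Q1) is immediate, and (Q2) holds because $B\cap R$ lies in the district of
$w$ in $\G_R$. For (Q3), let $z$ be a sink of a set $R$ containing $w$. If
$z\in B\cup\{w\}$, then $x_z$ enters the added term only through $g_R$, whose
integral is $g_{R\sm\{z\}}$ for $z\in B$ and zero for $z=w$. Otherwise $x_z$ enters
only through $Q_{R\sm(B\cup\{w\})}$, to which (Q3) applies.
\end{proof}

\begin{prop}\label{prop:open}
The conclusion of Theorem~\ref{thm:open} holds if $\G$ is eliminable and $\Hh$ is an
elimination DAG.
\end{prop}

\begin{proof}
Implied constants depend only on $n$ and $C$. Let $Q^0_R$ be the densities of the
given realization; they lie between $C^{-n}$ and $C^n$. Choose a version of $q$ for
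which $|q-p|\le\delta$ everywhere. Let $q_w$ and $p_w$ be the conditional densities
of $X_w$ given its parents in $\Hh$, computed as ratios of margins of $q$ and $p$.
Then $q=\prod_wq_w$ almost everywhere, and $q_w=p_w+O(\delta)$.

Put $\eta=1/(2nC)$. We apply Lemma~\ref{lem:surgery} once for each vertex $w$, in the
ordering that defines $\Hh$. Each mechanism is altered at most $n$ times, so the
lower bounds needed in the lemma persist. Let $W$ be the set of predecessors of $w$.
Suppose that before the step for $w$ we have
\[
  Q_W=\prod_{v\in W}q_v,\qquad Q_R=Q^0_R+O(\delta)\quad\text{for all }R.
\]
Let $S\cup\{w\}$ be the district of $w$ in $\G_{W\cup\{w\}}$, where $w\notin S$, and
let $B=\pa_\Hh(w)\sm\pa_\G(w)$. Then $B\subseteq S$. Define
\begin{equation}\label{eqn:g}
  g=\frac{q_w\,Q_S-Q_{S\cup\{w\}}}{Q_{S\sm B}}.
\end{equation}
Since $w$ is removable in $\G_{W\cup\{w\}}$, (Q1) shows that $g$ is a function of
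$(x_w,x_{\pa_\G(w)},x_B)$. By (Q3) it integrates to zero over $x_w$. Also
$p_w=Q^0_{S\cup\{w\}}/Q^0_S$, so $\|g\|=O(\delta)$, and the lemma applies when
$\delta$ is small. By (\ref{eqn:update}) and (Q2),
\[
  Q'_{W\cup\{w\}}=Q_{W\sm S}\,\big(Q_{S\cup\{w\}}+g\,Q_{S\sm B}\big)=Q_W\,q_w ,
\]
and $Q'_R=Q^0_R+O(\delta)$ for all $R$. After the last step the observed density is
$\prod_wq_w$.
\end{proof}

Near independence the constant need not depend on the size of the graph.

\begin{cor}\label{cor:degree}
Let $\G$ be eliminable with elimination DAG $\Hh$, and suppose that each vertex is
adjacent to at most $\Delta\ge1$ others. If $q=\prod_wq_w$ factorizes according to
$\Hh$ and $\|q_w-1\|\le(8\Delta+8)^{-\Delta-1}$ for every $w$, then $q\in\M(\G)$.
\end{cor}

\begin{proof}
Repeat the last proof, starting from $m_v=\mu_v$. Each mechanism is altered at most
$\Delta+1$ times, so we may take $\eta=1/(2\Delta+2)$. Let
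$\gamma=2\eta(\eta/4)^\Delta$. If $\|g\|\le\gamma$ at all earlier steps, then
(\ref{eqn:update}) gives $\|Q_R-1\|\le(1+\gamma)^j-1$, where $j$ is the number of
vertices of $R$ already treated. Since $|S|\le\Delta$ and $\Delta\gamma\le1/16$, we
have $Q_S/Q_{S\sm B}\le2$. The mechanism of $w$ is still $\mu_w$, so
$Q_{S\cup\{w\}}=Q_S$, and (\ref{eqn:g}) gives $\|g\|\le2\|q_w-1\|\le\gamma$.
\end{proof}

\section{Perturbations of independence}\label{sec:pert}

In this section the state-spaces are finite, and implied constants depend only on
$n$. Let $\Lambda_A$ be the space of functions of $x_A$ that integrate to zero over
each $x_v$, $v\in A$. Every function has a unique decomposition $f=\sum_A\pi_Af$ with
$\pi_Af\in\Lambda_A$. The operator $\pi_A$ integrates over the variables outside $A$
and centres in those in $A$. Its norm is at most $2^n$, whatever $\mu$ is.

The first lemma is a form of the parity construction of \citet{evans18}.

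\begin{lem}\label{lem:parity}
For $j=1,\dots,J$, let $S_j$ be connected and let $h_j=\prod_{v\in S_j}f_{jv}$. Suppose
that each $f_{jv}$ is a function of $(x_v,x_{\pa(v)})$ with $\|f_{jv}\|\le1$ and
$\int f_{jv}\,d\mu_v=0$. If $\sum_j|c_j|^{1/|S_j|}<1$, then
$\sum_I\prod_{j\in I}c_jh_j$ is a positive density in $\M(\G)$. The sum is over all
$I\subseteq\{1,\dots,J\}$ for which the sets $S_j$, $j\in I$, are pairwise disjoint.
\end{lem}

\begin{proof}
For each $j$, choose a spanning tree of bidirected edges in $S_j$, and put an
independent uniform sign on each of its edges. Let $\xi_{jv}$ be the product of these
signs over the edges at $v$. Write $c_j=\prod_{v\in S_j}c_{jv}$ with factors of equal
modulus, and give $v$ the positive density
$k_v=1+\sum_{j:v\in S_j}c_{jv}\xi_{jv}f_{jv}$. A term in the expansion of $\prod_vk_v$
selects a subset of each $S_j$, and these subsets are disjoint. The product of its
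signs is one if every subset is empty or the whole of $S_j$. Otherwise some sign
appears exactly once, and the term has mean zero.
\end{proof}

\begin{lem}\label{lem:line}
Let $A\in\Ss(\G)$ and $h\in\Lambda_A$, with $\|h\|\le1$. Then $1+\rho h\in\N(\G)$
whenever $|\rho|<1$, and $1+\rho h\in\M(\G)$ for all sufficiently small $|\rho|$.
\end{lem}

\begin{proof}
Let $S$ carry $A$. Put $Q_R=1+\rho h$ if $S\subseteq R$, and $Q_R=1$ otherwise. Then
(Q1) and (Q2) hold. If $S\subseteq R$, a sink of $R$ belongs to $A$ exactly when it
belongs to $S$, which gives (Q3).

For the second claim, write $h$ as a sum of products $\prod_{v\in A}e_v(x_v)$ with each
$e_v$ centred. Assign $e_v$ to $v$ if $v\in S$, and otherwise to a child of $v$ in
$S$. For $v\in S\sm A$, choose a centred function $e_v$ with no zeros, assign it to
$v$, and assign $1/e_v$ to a child of $v$ in $S$. After rescaling,
Lemma~\ref{lem:parity} applies with every $S_j$ equal to $S$.
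\end{proof}

How small $|\rho|$ must be in this lemma may depend on the state-spaces and on $\mu$.
The next result is uniform in both.

\begin{lem}\label{lem:unique}
There is a $\delta>0$, depending only on $n$, with the following property. If
$p,p'\in\N(\G)$ are within $\delta$ of the constant $1$, and $\pi_Ap=\pi_Ap'$ for all
$A\in\Ss(\G)$, then $p=p'$.
\end{lem}

\begin{proof}
Let $D_R=Q_R-Q'_R$ for reachable $R$, and let $\epsilon=\|p-p'\|$. The functions $Q_R$
and $Q'_R$ are obtained from $p$ and $p'$ by a bounded number of integrations,
products and ratios. Hence they are $1+O(\delta)$, and $\|D_R\|=O(\epsilon)$.

Fix $A\notin\Ss(\G)$. We show by induction on $|R|$ that
$\|\pi_AD_R\|=O(\delta\epsilon)$, starting from $D_\emptyset=0$. If $\G_R$ has several
districts $S$, then (Q2) gives $D_R=\sum_SD_S+O(\delta\epsilon)$. If $R$ is connected,
then it does not carry $A$. So either $A\not\subseteq R\cup\pa(R)$, and $\pi_AD_R=0$
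by (Q1); or some sink $w$ of $R$ is not in $A$, and $\pi_AD_R=\pi_AD_{R\sm\{w\}}$ by
(Q3). This completes the induction. Taking $R=V$ and summing over $A$ gives
$\epsilon=O(\delta\epsilon)$, so $\epsilon=0$ when $\delta$ is small.
\end{proof}

\begin{prop}\label{prop:lower}
If $\G$ is hereditary, then $\tau_\G(k)\ge c\,k^{-n^2}$, where $c>0$ depends only on
$n$.
\end{prop}

\begin{proof}
Let $P\in\N(\G)$, let $\mu$ be the product of its margins, and let $p$ be its density,
so that $\|p-1\|=\psi(P)$. For each $A\in\Ss(\G)$ fix a set $S_A\subseteq A$ that
carries it. For $\theta=(\theta_A)$ with $\theta_A\in\Lambda_A$, put
$\|\theta\|=\max_A\|\theta_A\|$ and
\[
  \Phi(\theta)=\sum_{\mathcal A}\prod_{A\in\mathcal A}\theta_A
  =1+\sum_A\theta_A+\Phi_2(\theta).
\]
The first sum is over $\mathcal A\subseteq\Ss(\G)$ for which the sets $S_A$ are
pairwise disjoint, and $\Phi_2$ collects the terms of degree at least two.

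Since $\theta_A$ is centred in each variable,
\[
  \theta_A(x_A)=\sum_{y_A}\theta_A(y_A)\prod_{v\in A}
  \big(\mathbf 1\{x_v=y_v\}-\mu_v(y_v)\big).
\]
Assign the factor of each $v\in A\sm S_A$ to a child in $S_A$. Over all $A$ there are
fewer than $(2k)^n$ products. So Lemma~\ref{lem:parity} shows that $\Phi(\theta)$ is a
positive member of $\M(\G)$ whenever $\|\theta\|\le(2k)^{-n^2}$.

If $\psi(P)$ is small in terms of $n$, then
$\theta\mapsto(\pi_Ap-\pi_A\Phi_2(\theta))_{A\in\Ss(\G)}$ is a contraction of the ball
of radius $2^{n+1}\psi(P)$. Its fixed point satisfies $\pi_A\Phi(\theta)=\pi_Ap$ for
all $A\in\Ss(\G)$, and $\|\Phi(\theta)-1\|=O(\psi(P))$. If $\psi(P)<c\,k^{-n^2}$ with
$c$ small, then $\Phi(\theta)\in\M(\G)$, and $\Phi(\theta)=p$ by
Lemma~\ref{lem:unique}.
\end{proof}

\section{mDAGs that are not eliminable}\label{sec:main}

\subsection{Inequalities close to independence}

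A variable that is nearly constant can transmit very little. This is the idea behind
the e-separation inequalities of \citet{evans12}, and it lets us pass to induced
subgraphs.

\begin{lem}\label{lem:restrict}
Let $P_A\notin\M(\G_A)$ be a distribution on a finite state-space. Extend it to $V$ by
independent binary variables, each equal to $1$ with probability $\epsilon$ and to $0$
otherwise. For all sufficiently small $\epsilon>0$, the extension is not in $\M(\G)$.
\end{lem}

\begin{proof}
Take a realization of the extension with deterministic mechanisms, and replace every
input from $V\sm A$ by $0$. This gives a realization of $\G_A$ whose output agrees
with $X_A$ whenever $X_{V\sm A}=0$. So $P_A$ is within $n\epsilon$ in total variation
of the closed set $\M(\G_A)$, which is false for small $\epsilon$.
\end{proof}

\begin{prop}\label{prop:witness}
In each of the following cases there are finite state-spaces, a measure $\mu$, a set
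$A\in\Ss(\G)$ with $|A|\ge2$, and a function $h\in\Lambda_A$ with values $\pm1$, such
that $1+\rho h\notin\M(\G)$.
\begin{enumerate}[(i)]
\item $\G$ is not hereditary and $\rho>0$ is sufficiently small. Here all variables
are binary.
\item $\G$ is hereditary but not eliminable, and $c'k^{-1/7}\le\rho<1$, where $c'$ is
an absolute constant. Here all variables have at most $k$ states.
\end{enumerate}
\end{prop}

\begin{proof}
We take $\mu_v$ to be uniform for $v\in A$. By Lemma~\ref{lem:restrict} it is enough
to show that $1+\rho h\notin\M(\G_A)$.

For (i), choose $A\in\Ss(\G)$ that is not carried by any of its subsets. Then
$|A|\ge2$ and $A\notin\Ss(\G_A)$. Let the variables in $A$ take values $\pm1$, and put
$h=\prod_{v\in A}x_v$. The densities $1$ and $1+\rho h$ have the same components for
all sets in $\Ss(\G_A)$. By Lemma~\ref{lem:unique}, the second is not in $\N(\G_A)$.

For (ii), let $A$ be a blind quadruple, which exists by
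Proposition~\ref{prop:obstruct}. For every $h\in\Lambda_A$, all three-variable margins
of $1+\rho h$ are uniform. By Lemma~\ref{lem:reduce} we can label $A$ so that, if this
density is in $\M(\G_A)$, then it is in $\M(\Cy)\cup\M(\F)$. Take the function $h$ of
Lemma~\ref{lem:random}, with $\ell=\lfloor k/2\rfloor$. Its expectation under
$1+\rho h$ is $\rho$, which exceeds the bound in that lemma if $c'$ is large enough.
\end{proof}

By Lemma~\ref{lem:line}, these distributions belong to $\N(\G)$. Their margins are the
measures $\mu_v$, so they have $\psi=\rho$.

\subsection{Proof of the main results}

\begin{prop}\label{prop:equiv}
An mDAG is eliminable if and only if it has the same adjacencies and m-separations as
some DAG. An elimination DAG is such a DAG.
\end{prop}

\begin{proof}
We use the fact that, for Lebesgue-almost all conditional probability tables, a binary
Bayesian network satisfies only the independences given by d-separation
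\citep{meek95}. Let $\Hh$ be an elimination DAG. Since $\M(\G)\subseteq\M(\Hh)$, every
d-separation of $\Hh$ is an m-separation of $\G$. By Proposition~\ref{prop:open},
$\M(\G)$ contains all binary members of $\M(\Hh)$ near the uniform distribution. So
every m-separation of $\G$ is a d-separation of $\Hh$.

Conversely, let $\G$ have the adjacencies and m-separations of a DAG $\Hh$, so that
$\M(\G)\subseteq\M(\Hh)$. We show that every $A\in\Ss(\G)$ has a centre. Then $\G$ is
hereditary and has no blind quadruple, and Proposition~\ref{prop:obstruct} applies.

By Lemma~\ref{lem:line}, the density $1+\rho\prod_{u\in A}x_u$ on $\{\pm1\}^V$ is in
$\M(\Hh)$ for some $\rho\ne0$. Hence the vertex $v$ of $A$ that is last in $\Hh$ has
all the others as parents in $\Hh$. Let $U$ be the set of vertices of $A$ that are
not adjacent to every other vertex of $A$. Call $z\in A\sm U$ \emph{good} if
$U\subseteq K(z)$.

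Each non-adjacent pair $u,u'\in A$ has a separating set. If $z\in A\sm U$ is outside
this set, then it is a collider between $u$ and $u'$ in $\G$, so $u,u'\in K(z)$. The
vertex $v$ is outside all these sets, being a collider in $\Hh$, so it is good. If $z$
is good and $z'\in A\sm K(z)$, then $z'\notin U$ and $z\to z'$ in $\G$. As a child of
the collider $z$, the vertex $z'$ is also outside all the separating sets, so it is
good. The good vertex that is last in $\G$ is therefore a centre.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
By Proposition~\ref{prop:equiv}, $\G$ has an elimination DAG with the same
d-separations as $\Hh$, and hence the same model. Apply Proposition~\ref{prop:open}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that (a) holds, and let $\Hh$ be an elimination DAG. Apply
Theorem~\ref{thm:open} with $\mu_v=P_v$ and $m_v=\mu_v$. It shows that every
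$P\in\M(\Hh)$ with $\psi(P)<\delta$ is in $\M(\G)$. Both $\M(\G)$ and $\N(\G)$ are
contained in $\M(\Hh)$, so (b) and (d) follow. Clearly (d) implies (c).

Suppose that (a) fails, and let $\delta>0$. Propositions~\ref{prop:equiv}
and~\ref{prop:witness} give a density $1+\rho h\in\N(\G)\sm\M(\G)$ with
$\psi=\rho<\delta$, so (b) fails. By Lemma~\ref{lem:line}, $1+th\in\M(\G)$ for all
small $t$. If (c) held with this $\delta$, these densities would satisfy the
polynomial equations that define $\M(\Hh)$. So would $1+\rho h$, and then (c) would
place it in $\M(\G)$. Hence (c) fails too.

Finally, (a) can be checked by the greedy test for eliminability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
The bound in (i) is Theorem~\ref{thm:main}(b), where $\delta$ depends only on $n$.
Proposition~\ref{prop:lower} gives the lower bound in (ii), and
Proposition~\ref{prop:witness} gives the upper bounds in (ii) and (iii). Comparing
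(i) with (iii) shows that graphs satisfying (a) are hereditary, so the three cases
are exclusive.
\end{proof}

\begin{rmk}\label{rmk:evans}
Suppose that on every finite state-space $\M(\G)$ is defined within the simplex by
polynomial equations. By Lemma~\ref{lem:line} it then contains every density
$1+\rho h$ considered there. Proposition~\ref{prop:witness} shows that $\G$ is
eliminable. By Proposition~\ref{prop:open}, the equations hold for an open set of
conditional probability tables of an elimination DAG $\Hh$, and so for all of them.
Thus $\M(\G)=\M(\Hh)$. This recovers the theorem of \citet{evans23}, in the form where
all finite state-spaces are allowed.
\end{rmk}

\section{The continuous case and further questions}\label{sec:cont}

Theorem~\ref{thm:open} and Corollary~\ref{cor:degree} allow any combination of
discrete and continuous variables. The realizations that they produce have mechanisms
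with atoms, even when the observed distribution is continuous. The marginal model
permits this, but the construction does not respect smoothness assumptions on the
mechanisms.

Our proof that (a) is necessary uses discrete variables, some of which are nearly
constant. If all the variables are required to be continuous, then (a) is sufficient
but not necessary: the instrumental graph imposes no constraints on distributions
with a continuous treatment \citep{gunsilius21}. We have not determined the criterion
for that setting, or for the setting in which all margins are uniform.

Our results are local. They do not characterize the graphs for which $\M(\G)$ equals a
DAG model everywhere, and the triangle shows that (a) is not sufficient for that. We
have also made no attempt to optimize the exponents in Theorem~\ref{thm:tri}(ii). It
would be interesting to know whether the exact exponent can be read from the graph.

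\appendix

\section{Graphical results}\label{sec:graph}

\subsection{Finding a removable vertex}

Without directed edges, Proposition~\ref{prop:obstruct} reduces to a result of
\citet{wolk62}: a connected graph with no induced path or cycle on four vertices has
a vertex adjacent to all the others.

\begin{proof}[Proof of Proposition~\ref{prop:obstruct}]
Both hypotheses pass to induced subgraphs, so it suffices to find one removable
vertex. For a childless vertex $t$, put $A_t=\dis(t)\cup\pa(\dis(t))$. Note that a
vertex outside $K(t)$ is not adjacent to $t$.

\emph{Step 1: there is a $b\in\{t\}\cup\sib(t)$ such that $K(u)\subseteq K(b)$ for all
$u\in\{t\}\cup\sib(t)$.}
Let $Z=\bigcup_{u\in\sib(t)}K(u)\sm K(t)$. If $Z$ is empty, take $b=t$; so assume that
it is not. As there is no blind quadruple, we have the following fact.
\begin{itemize}
\item[($*$)] If $u\lr t$, $a\in Z\cap K(u)$ and $x\in K(t)\sm K(u)$, then $x$ is a
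centre of $\{a,u,t,x\}$.
\end{itemize}

We claim that the sets $Z\cap K(u)$, $u\in\sib(t)$, are totally ordered by inclusion.
Otherwise there are siblings $u,u'$ of $t$ and vertices $a,a'\in Z$ with
$a\in K(u)\sm K(u')$ and $a'\in K(u')\sm K(u)$. Applying ($*$) with $x=u'$ shows that
$u'\in K(u)$. Similarly $u\in K(u')$, so $u\lr u'$. The set $\{a,u,u',a'\}$ then has a
centre, which is $a$ or $a'$; say it is $a$. Then $a\lr u$ and $a'\in K(a)$, and
$a',a,u,t$ form a blind quadruple. This proves the claim.

Let $b$ be the last sibling of $t$ with $Z\subseteq K(b)$. If $x\in K(t)\sm K(b)$, then
($*$) gives $Z\cup\{b,t\}\subseteq K(x)$. So $x$ is a sibling of $t$ and a child of
$b$, contrary to the choice of $b$. Hence $K(t)\cup Z\subseteq K(b)$, as required.

\emph{Step 2: $K(b)=A_t$.}
If not, take a shortest path $b\lr u_1\lr\cdots\lr u_j$ for which there is a vertex
$a\in K(u_j)\sm K(b)$. By Step 1, $a$ is not adjacent to $t$. By minimality,
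$K(u_i)\subseteq K(b)$ for $i<j$. So every $u_i$ is in $K(b)$, and $u_2,\dots,u_j$ are
parents of $b$.

If $j=1$, then Step 1 shows that $t$ is distinct from $b$ and $u_1$. The set
$\{a,u_1,b,t\}$ has a centre $u$, which must be a sibling of $t$ with $a\in K(u)$. This
contradicts Step 1.

If $j\ge2$, then the path, together with $a$ if $a\notin\pa(u_j)$, carries
$\{a,u_1,b\}$. By (\ref{eqn:small}) this triple has a centre, which can only be $a$. So
$b\to a$ and $u_1\to a$. In particular $b\ne t$, and $a$ is a descendant of $u_j$, so
$a\lr u_j$. The path together with $a$ and $t$ is now connected and carries $\{a,t\}$.
This contradicts (\ref{eqn:small}).

\emph{Step 3.}
Among all pairs $(t,b)$ with $t$ childless, $b\in\dis(t)$ and $K(b)=A_t$, choose one
with $b$ last. We show that $b$ is childless, and hence removable. Otherwise, take a
directed path from $b$ to a childless vertex $t'$, and let $b'$ be given for $t'$ by
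Steps 1 and 2.

If the path contains a vertex outside $\dis(t')$, then the last such vertex is in
$A_{t'}\sm\dis(t')$, so it is a parent of $b'$. Then $b'$ comes after $b$, a
contradiction. If the path lies in $\dis(t')$, then $A_{t'}=K(b)$, and all its other
vertices are siblings of $b$. They form with $b$ a connected set whose only sink is
$t'$. It follows that $\{w,t'\}\in\Ss(\G)$ for every $w\in K(b)$. By (\ref{eqn:small})
we have $K(t')=A_{t'}$, and the pair $(t',t')$ contradicts the choice of $b$.
\end{proof}

\subsection{Reduction of blind quadruples}

\begin{lem}\label{lem:reduce}
Let $\G$ be a hereditary mDAG on four vertices that form a blind quadruple. The
vertices can be labelled $1,2,3,4$ so that, on finite state-spaces, every positive
distribution in $\M(\G)$ with uniform three-variable margins belongs to
$\M(\Cy)\cup\M(\F)$.
\end{lem}

\begin{proof}
We have $b\lr c$, $a\in K(b)\sm K(c)$ and $d\in K(c)\sm K(b)$. These conditions are
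unchanged by exchanging $(a,b)$ with $(d,c)$.

We first show that one of the pairs $a,c$ and $b,d$ is not adjacent. Otherwise
$c\to a$ and $b\to d$. By acyclicity and symmetry we may assume that $a\lr b$. As $a$
is not a centre, $d\notin K(a)$. The set $\{a,b,c\}$, together with $d$ if
$d\notin\pa(c)$, carries $\{a,b,d\}$. The centre of this triple can only be $d$, so
$a\to d$. Then $d$ is a descendant of $c$, so $c\lr d$, and $d$ is a centre of all four
vertices. This is a contradiction.

So assume that $a$ and $c$ are not adjacent. There is no edge $b\to a$ or $b\to c$,
since either would put $\{a,c\}$ in $\Ss(\G)$. If $b\to d$ and $c\lr d$, then
$\{a,c,d\}\in\Ss(\G)$; its centre must be $d$, which is then a centre of all four
vertices. There remain two possibilities:
\begin{itemize}
\item $b$ and $d$ are not adjacent, and the symmetry is restored; or
\item $b\to d\to c$, and $c$ and $d$ are not siblings.
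\end{itemize}
In both, $c$ has no children, and the only possible child of $b$ is $d$.

We use two facts about a vertex $x$ that has no parents and no sibling other than
possibly $y$. First, an edge $x\to y$ can be replaced by $x\lr y$ without losing any
distribution, by including $X_x$ in the shared latent. Second, $x\lr y$ can be
replaced by $x\to y$, by letting $y$ draw the old latent from its conditional
distribution given $X_x$.

\emph{Case 1: $d\notin\dis(c)$.}
The margin on $\{a,b,d\}$ is uniform, so $Q_S=1$ for each district $S$ other than
$\dis(c)$. By (Q2) we may make the variables in those districts independent and
uniform, and remove the edges into them. Then $d$ has no incoming edges, and its
children are among $a$ and $c$. The graph is now a subgraph of $\F$ with
$(1,2,3,4)=(d,a,b,c)$, except for a possible edge $a\to b$.

If that edge is present, then $a$ now has no parents. This is clear if
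$a\notin\dis(c)$. Otherwise $a\lr b$, and an edge $d\to a$ would put $\{b,d\}$ in
$\Ss(\G)$, forcing $b\to d$ and a directed cycle. So $a\to b$ can be replaced by
$a\lr b$.

\emph{Case 2: $d\in\dis(c)$ and $a\notin\dis(c)$.}
Then $c\lr d$, so $b$ and $d$ are not adjacent. By symmetry this is Case 1.

\emph{Case 3: there is a single district.}
If $b\to d\to c$, then the whole vertex set carries $\{a,c\}$, which is impossible. So
every edge joins consecutive vertices of the cycle $a,b,c,d$. A vertex with two
siblings has no child, since otherwise these three vertices would carry a
non-adjacent pair. If all four bidirected edges are present, the graph is therefore
$\Cy$.

Otherwise the bidirected edges form a path $x\lr x'\lr y'\lr y$, and only $x$ and $y$
can have children. Name the ends so that there is no edge $y\to x$. Then $x$ has no
parents, and we replace $x\lr x'$ by $x\to x'$. If $y\to y'$ is present, then $x\to y$
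is absent, since otherwise $\{y,y'\}$ would carry the non-adjacent pair $\{x,y'\}$. In
that case $y$ has no parents, and $y\to y'$ can be absorbed into $y\lr y'$. The result
is a subgraph of $\F$ with $(1,2,3,4)=(x,x',y',y)$.
\end{proof}

\section{An inequality for the graphs $\Cy$ and $\F$}

The argument for $\Cy$ below uses the proof of \citet{chor88} that a random function
is nearly unbiased on every pair of independent sources without large atoms.

\begin{lem}\label{lem:random}
Let $X_1,\dots,X_4$ each take values in $\{\pm1\}\times\{1,\dots,\ell\}$. There is a
function $h$ with values $\pm1$, summing to zero over each variable, such that
\[
  \E_P\,h\le C_0\,\ell^{-1/7}
\]
for every $P\in\M(\Cy)\cup\M(\F)$ with uniform three-variable margins. Here $C_0$ is
an absolute constant.
\end{lem}

\begin{proof}
We may assume that $\ell$ is large. Write $X_v=(\sigma_v,I_v)$, and call $I_v$ the
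\emph{label} of $X_v$. Let
$h=\sigma_1\sigma_2\sigma_3\sigma_4\,H(I_1,I_2,I_3,I_4)$, where the entries of $H$ are
independent uniform signs. Put $m=\lceil\ell^{1/3}\rceil$ and
$t=C_1\sqrt{(\log\ell)/m}$, with $C_1$ a large constant. We first show that $H$ has the
following two properties with probability tending to one.

\emph{Property 1.} Split the four labels into two pairs in any way. For all vectors
$\alpha,\beta$ indexed by the values of these pairs, with $\ell_1$-norm at most $1$ and
entries at most $1/m$ in modulus, we have $|\sum\alpha\beta H|\le t$.

Such vectors are convex combinations of vectors with exactly $m$ non-zero entries,
each equal to $\pm1/m$. There are at most $(2\ell^2)^{2m}$ pairs of these. By
Hoeffding's inequality, each pair violates the bound with probability at most
$2\exp(-m^2t^2/2)$, so a union bound suffices.

\emph{Property 2.} Let $\beta_{xi}$, $\gamma_{ij}$ and $\zeta_{xj}$ be arrays of
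states, where $x$ is a state and $1\le i,j\le m$. Entries of $\beta$ and $\zeta$ may be
blank. Suppose that for each $x$ the non-blank $\beta_{xi}$ have distinct labels, and
so do the non-blank $\zeta_{xj}$. Then
\begin{equation}\label{eqn:table}
  \Big|\frac1{2\ell m^2}\sum_{x,i,j}h(x,\beta_{xi},\gamma_{ij},\zeta_{xj})\Big|\le t,
\end{equation}
where terms containing a blank are omitted.

Each entry of $H$ occurs at most twice in this sum, so the squares of its coefficients
add up to at most $1/(\ell m^2)$. The bound fails for given arrays with probability at
most $2\exp(-\ell m^2t^2/2)$. There are at most $(2\ell+1)^{4\ell m+m^2}$ choices of
arrays, so a union bound again suffices.

Fix an $H$ with both properties, and take a realization of $P$ with deterministic
mechanisms.

Suppose first that $P\in\M(\Cy)$, with latents $U_{12},U_{23},U_{34},U_{41}$. For a
vertex $v$ and one of its latents $U$, let $L_v(U)=\{i:P(I_v=i\mid U)>1/m\}$. Say that
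$U$ \emph{pins} $v$ if $I_v\in L_v(U)$. Since $I_v$ is uniform, Markov's inequality
gives $P(i\in L_v(U))\le m/\ell$ for each $i$. The two latents of $v$ are independent,
so both pin $v$ with probability at most $\ell(m/\ell)^2=m^2/\ell$.

Unless this happens, let $v$ \emph{select} the first of its two latents that does not
pin it. The selection is a function of those two latents. Fix one of the $16$ possible
patterns of selections. Suppose that each of the pairs $\{1,2\}$ and $\{3,4\}$ contains
a vertex that selects $U_{23}$ or $U_{41}$. Conditionally on these two latents, the
pairs are independent, together with their selections. The conditional expectation of
$h$ times the indicator of the pattern therefore has the form $\sum\alpha\beta H$ in
Property 1. The entries of $\alpha$ and $\beta$ are at most $1/m$ in modulus, because
each pair contains a vertex that is not pinned by a latent on which we have
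conditioned.

If the supposition fails, then both of $1,2$ select $U_{12}$, or both of $3,4$ select
$U_{34}$. The same argument then applies to the pairs $\{4,1\}$ and $\{2,3\}$,
conditionally on $U_{12}$ and $U_{34}$. Summing over the patterns gives
$\E_Ph\le16t+4m^2/\ell$.

Now suppose that $P\in\M(\F)$. Then $X_2=f_2(X_1,U)$, $X_3=f_3(U,U')$ and
$X_4=f_4(X_1,U')$, where $X_1$, $U$ and $U'$ are independent and $X_1$ is uniform. Draw
independent copies $U_1,\dots,U_m$ and $U'_1,\dots,U'_m$, and put
\[
  \beta_{xi}=f_2(x,U_i),\qquad\gamma_{ij}=f_3(U_i,U'_j),\qquad\zeta_{xj}=f_4(x,U'_j).
\]
The average in (\ref{eqn:table}) for these arrays has expectation $\E_Ph$. Make an
entry of $\beta$ blank if its label occurs in another entry of $\beta$ with the same
$x$, and do the same for $\zeta$. Given $X_1$, each of $I_2$ and $I_4$ is uniform, so an
entry becomes blank with probability at most $m/\ell$. Property 2 now gives
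$\E_Ph\le t+2m/\ell$.

Both bounds are $O(\ell^{-1/6}\sqrt{\log\ell})$, which proves the result.
\end{proof}

\end{document}
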